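# The Memory Cost of Variance Reduction for Finite Sums with Infinite Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ training examples are randomly perturbed, the convergence rate of SGD is governed by the total gradient variance $\sigma_s^2$. Variance reduction can replace it by the much smaller variance $\sigma_p^2$ due to the perturbation alone, usually by storing a table with one entry per example. This paper determines how much memory the improvement requires when examples are sampled with replacement. Among all algorithms with $M$ bits of memory, the optimal variance constant is
$$\Theta\big(\min\{\sigma_s^2,\ (1+n/M)\,\sigma_p^2\}\big),$$
provided a few iterates fit in memory. The lower bound holds however many epochs are run, and a new algorithm attains it for all smooth strongly convex models. Coming within a factor $1+\delta$ of the unlimited-memory constant takes $\Theta(\log(1/\delta))$ bits per example. We also find the exact constant of each individual problem in the limit of sublinear memory. It is that of averaged SGD with the best control variate that is invariant under the perturbation.

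## 1 Introduction

Training with data augmentation or injected noise leads to the problem
$$\min_{\theta\in\mathbb R^d}\ F(\theta)\equiv\frac1n\sum_{i=1}^n\mathbf E_\xi[f_i(\theta;\xi)],\tag{1}$$
where $f_i(\cdot;\xi)$ is the regularized loss on example $i$ under perturbation $\xi$. If $F$ is $\mu$-strongly convex, SGD with averaging needs $O(\sigma_s^2/(\mu\epsilon))$ samples to reach a small error $\epsilon$. Most of the variance $\sigma_s^2$ usually comes from the choice of $i$. Only a small part $\sigma_p^2$ comes from $\xi$.

The S-MISO algorithm (Bietti & Mairal, 2017) has $\sigma_p^2$ in place of $\sigma_s^2$, but stores $n$ vectors. For linear models, Zheng & Kwok (2018) gave two lighter methods. S-SAGA stores one scalar per example and removes the variance between examples. SSAG shares one scalar among all examples and removes only part of it. Their comparison suggests a trade-off between memory and the variance constant. It leaves open whether the trade-off is unavoidable, and what can be achieved between the two extremes.

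Without perturbations there is no lasting trade-off. An algorithm with little memory can wait for the examples a few at a time and so compute exact gradients. It then converges linearly, although slowly. We show that perturbations change this: limited memory raises the constant of the $1/T$ rate permanently. The results are as follows.

- **The optimal trade-off.** With $M$ bits, the optimal variance constant is of order $\min\{\sigma_s^2,(1+n/M)\sigma_p^2\}$ (Corollary 1). A similar formula holds when the examples form a hierarchy of clusters.
- **The price of the exact constant.** To match unlimited memory up to a factor $1+\delta$, one needs $\Theta(\log(1/\delta))$ bits per example (Theorem 4).
- **A converse for control variates.** On each individual problem, a small-memory algorithm can beat averaged SGD only if part of the gradient is nearly unchanged by the perturbation (Theorem 5). This gives the exact constant as $M/n\to0$.

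The main tool is a bound on the Fisher information that an $M$-bit state can accumulate over arbitrarily many epochs (Theorem 2).

**Notations.** $\|\cdot\|$ is the Euclidean norm. For a random vector $X$, $\|X\|_p=(\mathbf E\|X\|^p)^{1/p}$ and $\operatorname{Var}X=\mathbf E\|X-\mathbf EX\|^2$. The minimizer of $F$ is $\theta_*$, and $\mathcal G(\theta)=F(\theta)-F(\theta_*)$. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Related Work

### 2.1 Learning with Injected Noise

We use the usual assumptions on (1).

**Assumption 1.** Each $f_i(\cdot;\xi)$ is convex and $L$-smooth, $F$ is $\mu$-strongly convex, and $\mathcal G(0)\le\Delta$. We write $\kappa=L/\mu$.

Some methods share information among similar examples (Hofmann et al., 2015; Jhunjhunwala et al., 2022). To allow for this, let $\mathcal P_0,\dots,\mathcal P_D$ be known nested partitions of the examples. Partition $\mathcal P_\ell$ has $n_\ell$ clusters of equal size, and $1=n_0<\dots<n_D=n$. The case $D=1$ is the plain problem without clusters.

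**Assumption 2.** For uniformly random $i$ and every level $\ell$,
$$\mathbf E\operatorname{Var}\big(\nabla f_i(\theta_*;\xi)\mid\text{the cluster of }\mathcal P_\ell\text{ containing }i\big)\le\tau_\ell,$$
where $\sigma_s^2=\tau_0\ge\dots\ge\tau_D=\sigma_p^2>0$.

These parameters are known to the algorithm. We take $\Delta\ge2\sigma_s^2/\mu$ and $0<\epsilon\le\Delta$, and put $\Lambda=2+n+d+\kappa+\Delta/\epsilon$.

An **$M$-bit algorithm** keeps a state $w_t\in\{0,1\}^M$, with $M\ge1$. At step $t$ it receives a uniform index $i_t$ and the whole function $f_{i_t}(\cdot;\xi_t)$, drawn independently of the past. The new state is any measurable function of this sample, the old state, $t$, and a free random string. The output $\hat\theta$ is a function of $w_T$ and the random string. Thus computation is unrestricted, but everything kept between steps is counted, including the iterate.

Two features of this model matter.

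1. Examples are sampled with replacement, as in SGD, S-MISO, SSAG and S-SAGA. An algorithm that chooses its own indices can balance them by ordered passes, and the lower bounds do not apply to it.
2. Only perturbed functions are observed. SSAG and S-SAGA also use the noise mean of each feature vector. Our worst-case instances are least-squares problems with constant features and noisy targets, where this information does not help.

### 2.2 Variance Reduction

Kulunchakov & Mairal (2020) obtained the term $\sigma_p^2/(\mu\epsilon)$ for variants of SAGA, MISO and SVRG, including an accelerated SVRG. These variants use tables of $n$ vectors or ordered passes over the data. Streaming SVRG (Frostig et al., 2015) uses neither, and has the constant $\sigma_s^2$.

Our algorithm keeps the inner loop of SVRG (Johnson & Zhang, 2013) and the growing batches of streaming SVRG. Its new part is the estimator of the anchor gradient.

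### 2.3 Lower Bounds

Arjevani (2017) and Arjevani et al. (2020) study finite sums with hidden indices and unlimited memory. The closest memory bounds are those of Raz & Zhan (2020) and Dinur (2023). They show that computing the parity or majority of $n$ bits from random indexed samples requires $MT=\tilde\Omega(n^2)$. These bounds concern noiseless data and say nothing once $T\gg n^2/M$.

Other memory lower bounds in optimization arise from the dimension (Sharan et al., 2019; Marsden et al., 2022). Ours hold already for $d=1$. To our knowledge, no lower bound relating memory to the variance constant of (1) was known.

Two ideas in our proofs come from distributed estimation. One is that a short message carries little information about a sub-Gaussian score (Barnes et al., 2020). The other is to condition on an auxiliary variable that makes two correlated parties independent (Hadar et al., 2019). The local formulation in Section 3.5 follows Duchi & Ruan (2021).

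## 3 Trading Memory for Variance

All proofs are in the Appendix.

### 3.1 Balanced SVRG

Variance between examples enters an average only because some examples are drawn more often than others. Algorithm 1 gives every example exactly the same weight. It issues requests for $m$ examples at a time. Waiting for the last request of each group would cost a factor $\log m$, so it opens a new group once every open group has been halved.

**Algorithm 1** Balanced averaging of a function $G(i,\xi)$.

**Input:** integers $r\ge1$ and $1\le m\le n$.

1. List the requests $1,\dots,n$, repeated $r$ times. Cut the list into consecutive groups of size $m$, the last possibly shorter. Set $A\leftarrow0$.
2. While some request is pending, run the following *round*:
   - Open the next group, if there is one. Give each open group with $p$ pending requests the quota $\lceil p/2\rceil$.
   - While some quota is positive, read a sample $(i,\xi)$. In every open group with positive quota in which $i$ is pending, delete that request, decrease the quota by one, and add $G(i,\xi)$ to $A$.
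3. Return $A/(rn)$.

**Proposition 1.** *The output of Algorithm 1 is an unbiased estimate of $\frac1n\sum_i\mathbf E_\xi G(i,\xi)$, with variance at most*
$$\frac3{rn}\cdot\frac1n\sum_i\operatorname{Var}_\xi G(i,\xi).$$
*Besides $A$, it stores $O(m+\log(rn))$ bits. It has at most $rn/m+\log_2m+1$ rounds. With probability at least $1-\delta$, any $Q$ prescribed rounds together use at most $Cn(Q+\log(1/\delta))$ samples.*

Algorithm 2 uses this estimator at the anchor point of SVRG.

**Algorithm 2** Balanced SVRG.

1. Set $\tilde\theta\leftarrow0$, $\eta=1/(128L)$ and $K=\lceil4096\kappa\rceil$.
2. For $j=1,\dots,\lceil\log_2(2\Delta/\epsilon)\rceil$:
   - Put $\epsilon_j=2^{-j}\Delta$ and $r_j=\lceil\max\{240\kappa,\,48\sigma_p^2/(\mu\epsilon_j)\}/n\rceil$.
   - Obtain $\tilde g$ from Algorithm 1 with $G(i,\xi)=\nabla f_i(\tilde\theta;\xi)$ and $r=r_j$.
   - Starting from $\theta_0=\tilde\theta$, take $K$ steps $\theta_{t+1}=\theta_t-\eta(\nabla f_i(\theta_t;\xi)-\nabla f_i(\tilde\theta;\xi)+\tilde g)$, each with a fresh sample.
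   - Set $\tilde\theta\leftarrow\frac1K\sum_{t<K}\theta_t$.
3. Return $\tilde\theta$.

**Theorem 1.** *Let $M\ge Cd\log\Lambda$. With $m=\Theta(\min\{M,n\})$ and rounded arithmetic, Balanced SVRG is an $M$-bit algorithm. It reaches $\mathbf E\,\mathcal G(\hat\theta)\le\epsilon$ using*
$$T=O\!\left(\Big(1+\frac nM\Big)\Big[\frac{\sigma_p^2}{\mu\epsilon}+(n+\kappa)\log\frac{2\Delta}\epsilon\Big]+n\log(2n)\log\frac{2\Delta}\epsilon\right)$$
*samples.*

In particular, $O(1)$ bits per example give the variance constant of S-MISO up to a constant factor, with no linear structure.

Treating each cluster of $\mathcal P_\ell$ as one example replaces $(n,\sigma_p^2)$ by $(n_\ell,\tau_\ell)$. Choosing the best level gives the variance constant
$$\sigma^2(M)\equiv\min_{0\le\ell\le D}\Big(1+\frac{n_\ell}M\Big)\tau_\ell.\tag{2}$$

### 3.2 An Information Inequality

Let $z=(z_1,\dots,z_n)$ be independent hidden examples. Given $z$, the samples $(i_t,y_t)$ are i.i.d. The index $i_t$ is uniform, and the law of the observation $y_t$ depends only on $i_t$ and $z_{i_t}$.

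Fix a deterministic $M$-bit algorithm $\mathcal A$ that reads these samples. For vector-valued functions $s=(s_i(z_i,y))_{i\le n}$, define
$$Y=\sum_{t=1}^Ts_{i_t}(z_{i_t},y_t),\qquad\|s\|_{\mathcal A}=\big\|\mathbf E[Y\mid z,w_T]-\mathbf E[Y\mid z]\big\|_2.$$
This is a seminorm, and $\|s\|_{\mathcal A}\le\sqrt T\|s\|_2$. If $s$ is the score of one observation with respect to a parameter, then $\|s\|_{\mathcal A}^2$ is the trace of the Fisher information of $w_T$ given $z$, averaged over $z$.

Let $\bar s_i(y)=\mathbf E[s_i(z_i,y)\mid y]$ be the part of $s$ that can be predicted from a single observation.

**Theorem 2.** *There is an absolute constant $C_1$ such that, for all $T\ge n\ge2$ and all bounded $s$,*
$$\|s-\bar s\|_{\mathcal A}\le C_1\|s\|_\infty\sqrt{TM/n}.$$
*Consequently,*
$$\|s\|_{\mathcal A}\le\sqrt T\Big(\|\bar s\|_2+C_1\|s\|_\infty\sqrt{M/n}\Big).\tag{3}$$

The first term of (3) is what one would get if every sample came from a new example. Its coefficient is exactly one. The second term bounds all the benefit of meeting the same examples repeatedly. The inequality holds even when the stream is long enough to determine $z$ almost exactly.

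### 3.3 The Optimal Variance Constant

**Theorem 3.** *For every $M$-bit algorithm and every $T\ge n$, there is a problem satisfying Assumptions 1 and 2 on which*
$$\mathbf E\,\mathcal G(\hat\theta)\ge\frac{\sigma^2(M)}{CD^4\mu T}.$$

Combining Theorems 1 and 3 gives the following. For the lower bound, an algorithm using fewer than $n$ samples is padded with idle steps.

**Corollary 1.** *Fix the depth $D$. Suppose that $M\ge Cd\log\Lambda$ and*
$$\frac{\sigma_p^2}{\mu\epsilon}\ge CD^4(n+\kappa)\log(2n)\log\frac{2\Delta}\epsilon.$$
*The least number of samples with which an $M$-bit algorithm can guarantee expected error $\epsilon$ is $\Theta(\sigma^2(M)/(\mu\epsilon))$. Without clusters, this is*
$$\Theta\!\left(\frac{\min\{\sigma_s^2,\ (1+n/M)\sigma_p^2\}}{\mu\epsilon}\right).$$

There are thus three regimes. Below $n\sigma_p^2/\sigma_s^2$ bits, SGD is optimal up to a constant. Between this value and $n$, the sample complexity is inversely proportional to the memory. Beyond $n$ bits, only a constant factor remains to be gained. Table 1 gives a summary.

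**Table 1.** Variance constants and memory for problem (1).

| method | variance constant | memory |
|---|---|---|
| SGD, streaming SVRG | $O(\sigma_s^2)$ | $O(d)$ words |
| S-MISO | $O(\sigma_p^2)$ | $O(nd)$ words |
| Balanced SVRG, $m=n$ | $O(\sigma_p^2)$ | $O(n)$ bits and $O(d)$ words |
| Balanced SVRG, best level | $O(\sigma^2(M))$ | $M$ bits |
| any algorithm | $\Omega(\sigma^2(M))$ | $M$ bits |

### 3.4 Bits per Example for the Exact Constant

The remaining constant factor approaches one exponentially fast in $M/n$, and no faster.

**Theorem 4.** *Let $D=1$, $\sigma_s^2\ge2\sigma_p^2$ and $0<\delta<1/2$. Put $N=\sigma_p^2/(2\mu\epsilon)$, and suppose $N\ge(n\kappa\delta^{-1}\log\Lambda)^C$. Guaranteeing expected error $\epsilon$ takes at least $N-Cn$ samples, whatever the memory. To guarantee it with at most $(1+\delta)N$ samples,*
$$M\ge\tfrac n{16}\log_2(1/\delta)-Cn$$
*bits are necessary, and $O(n\log(1/\delta)+d\log\Lambda)$ bits are sufficient.*

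### 3.5 Individual Problems and Control Variates

A worst-case bound leaves room for a light method that does well on a particular problem. We now describe when this is possible.

Let $z_1,\dots,z_n$ be i.i.d. from a fixed population. A perturbed copy $y$ of an example $z$ has law $P_z$ and loss $f(\theta;y)$. The algorithm observes $(i_t,y_t)$.

**Assumption 3.** The functions $f(\cdot;y)$ are $L$-smooth and $\mu$-strongly convex, with uniformly Lipschitz Hessians. At the minimizer $\theta^\circ$ of $\mathbf Ef(\theta;y)$, the gradient $\nabla f(\theta^\circ;y)$ is bounded.

Put $H=\mathbf E\nabla^2f(\theta^\circ;y)$ and $g(y)=H^{-1/2}\nabla f(\theta^\circ;y)$. The classical asymptotic error of averaged SGD is $\|g\|_2^2/(2T)$ (Polyak & Juditsky, 1992).

The algorithm may be tailored to the population, the loss and the laws $P_z$. We ask only that it keep working when $P_z$ is replaced by $(1+h(z,y)/\sqrt T)P_z$, for bounded $h$ with $\mathbf E[h\mid z]=0$. For horizons $T=T_n\ge n$ and $0<\rho\le1$, define
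$$\mathcal V(\rho)=\inf\ \sup_{A>0}\ \limsup_{n\to\infty}\ \sup_{\|h\|_\infty\le A}2T\,\mathbf E\,\mathcal G(\hat\theta).$$
The infimum is over sequences of algorithms with at most $\rho n$ bits. The gap $\mathcal G$ is that of problem (1) with the modified laws, and the expectation includes the draw of the data set.

For a function $c(y)\in\mathbb R^d$, let $\partial c=c(y)-c(y')$, where $y$ and $y'$ are independent perturbations of the same random example.

**Theorem 5.** *Under Assumption 3,*
$$\sqrt{\mathcal V(\rho)}\ \ge\ \inf_{c\in L^2}\max\Big\{\|g-c\|_2,\ \frac{\|\partial c\|_1}{2C_1\sqrt\rho}\Big\}.\tag{4}$$
*If moreover $n\log n=o(T)$ and $\log T=o(n)$, then*
$$\sqrt{\mathcal V(\rho)}\ \le\ \inf_{c\in L^2}\Big\{\|g-c\|_2+\frac{C\|\partial c\|_2}{\sqrt\rho}\Big\}.\tag{5}$$

By (4), any light algorithm with a small constant implies that a good control variate $c$ exists. This $c$ approximates the gradient and varies little under perturbation. Conversely, (5) turns such a function into an algorithm. The two bounds use different norms of $\partial c$, so for fixed $\rho$ they need not agree up to constants. Their limits agree exactly.

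**Corollary 2.** *Under the conditions of (5),*
$$\lim_{\rho\to0}\mathcal V(\rho)=\min\{\|g-c\|_2^2:\ \partial c=0\text{ almost surely}\}.$$
*The right side is a lower bound on the constant of every sequence of $o(n)$-bit algorithms, for all horizons $T_n\ge n$.*

For example, suppose that labels are unchanged, and that the perturbed features have a positive density on a common bounded domain. Then $\partial c=0$ forces $c$ to depend on the label alone. With sublinear memory, one can remove the gradient variance between classes and nothing more, however concentrated the noise is.

## 4 Conclusion

We determined the optimal variance constant for perturbed finite sums as a function of memory, under sampling with replacement. A constant number of bits per example gives full variance reduction up to a constant factor. With sublinear memory, the only gain over averaged SGD comes from functions that the perturbation leaves unchanged.

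We do not claim that the lower-order terms in Theorem 1 are optimal. Closing the gap between (4) and (5) for fixed $\rho$ also remains open.

## A Proofs

All lower bounds are proved for random instances, so the algorithm's random string may be fixed.

### A.1 Standard Tools

A centered random vector $X$ is *$\beta$-sub-Gaussian* if $\mathbf Ee^{\langle v,X\rangle}\le e^{\beta^2\|v\|^2/2}$ for all $v$.

**(T1)** If $X$ is $\beta$-sub-Gaussian and $w$ takes at most $2^M$ values, then $\mathbf E\|\mathbf E[X\mid w]\|^2\le2\beta^2M$.

Indeed, Jensen's inequality gives $\langle v,\mathbf E[X\mid w]\rangle\le\beta^2\|v\|^2/2+\ln(1/\Pr(w))$. Optimize over $v$ and average over $w$.

**(T2)** (Dubhashi & Ranjan, 1998.) Multinomial counts $N_1,\dots,N_n$ are negatively associated. Hence $\mathbf E\prod_i\phi_i(N_i)\le\prod_i\mathbf E\phi_i(N_i)$ for nonnegative functions that are all nondecreasing or all nonincreasing. The same holds when $N_i$ is the vector of counts of $i$ in several independent batches.

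It follows that, for fixed $j$, the centered vector $(\mathbf 1\{N_i\le j\})_i$ is $C$-sub-Gaussian. To see this, split $v$ by sign, and use Cauchy–Schwarz and Hoeffding's lemma.

**(T3)** (Talagrand, 1995, from the convex distance inequality.) Let $v_1,\dots,v_b$ be independent vectors of norm at most $R$. Let $\Phi(v_1,\dots,v_b)$ be convex and 1-Lipschitz. Then
$$\Pr(\Phi>\operatorname{median}\Phi+x)\le2e^{-x^2/(16R^2)}.$$

**(T4)** (Van Trees inequality; Gill & Levit, 1995.) Let $u\in[-b,b]^p$ have independent coordinates with density $b^{-1}\cos^2(\pi u_j/(2b))$, which we call the *cosine prior*. Let a finite-valued $w$ have a law that is continuously differentiable in $u$, with Fisher information matrix $J$. For continuously differentiable $\psi:\mathbb R^p\to\mathbb R^p$ and any estimator,
$$\mathbf E\|\hat\psi(w)-\psi(u)\|^2\ge\frac{(\mathbf E\operatorname{div}\psi)^2}{\mathbf E\operatorname{tr}J+p\pi^2/b^2}.$$
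For scalar $\psi$, the same holds with $\mathbf 1^T\nabla\psi$ and $\mathbf 1^TJ\mathbf 1$ in place of $\operatorname{div}\psi$ and $\operatorname{tr}J$.

Both forms follow from integration by parts and Cauchy–Schwarz. They remain valid if $\psi$ and the law of $w$ depend on a further random variable independent of $u$, which is then included in the expectations.

### A.2 Proof of Proposition 1

*Mean and variance.* Let $\omega_t$ be the number of requests served by sample $t$. These weights depend only on the indices, and each example has total weight $r$. Given the indices, the output is therefore unbiased, with variance $(rn)^{-2}\sum_t\omega_t^2\operatorname{Var}_\xi G(i_t,\xi)$.

Say that a group has age $a$ in its $(a+1)$-th round. A group of initial size $m'$ begins that round with exactly $\lfloor m'2^{-a}\rfloor$ pending requests. Its requests are for distinct examples, so the next one served is always uniform among those pending. Hence a fixed request is served at age at least $a$ with probability at most $2^{-a}$. Its expected age at service is at most 1.

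The requests served by one sample have distinct ages. Thus $\omega_t^2=\sum_{a<\omega_t}(2a+1)$ is at most the sum of $2\cdot\text{age}+1$ over these requests. Therefore $\mathbf E\sum_{t:i_t=i}\omega_t^2\le3r$ for each $i$, which gives the variance bound.

*Memory.* The round number determines the open groups. The pending set of a group of age $a$ is a subset of size at most $m2^{-a}$ of a known set of size at most $m$. It can be encoded in $O((a+1)m2^{-a})$ bits, and it determines the remaining quota. The sum over $a$ is $O(m)$.

*Samples.* Consider a group that begins a round with $p$ pending requests, and let $p'=\lceil p/2\rceil$. While its quota is positive, each sample serves it with probability at least $p'/n$. By the Chernoff bound, for integers $x\ge2$, its quota survives $xn$ samples with probability at most $e^{-xp'/8}\le e^{-xp/16}$.

At most two open groups share a value $p\ge1$. So, given any past, the round lasts more than $xn$ samples with probability at most $Ce^{-x/16}$. Its length $\lambda$ satisfies $\mathbf E[e^{\lambda/(32n)}\mid\text{past}]\le C$. Multiply over $Q$ rounds and apply Markov's inequality. ∎

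### A.3 Proof of Theorem 1

Convexity and smoothness give
$$\mathbf E\|\nabla f_i(\theta;\xi)-\nabla f_i(\theta_*;\xi)\|^2\le2L\,\mathcal G(\theta).\tag{6}$$

**Lemma 1.** *Let $\tilde g=\nabla F(\tilde\theta)+e$ and $0<\gamma\le1$. Run the inner loop with $\eta=\gamma/(8L)$ and $K\ge16\kappa/\gamma^2$. Given $\tilde\theta$ and $e$, the average iterate $\bar\theta$ satisfies*
$$(2-\gamma)\,\mathbf E\,\mathcal G(\bar\theta)\le2\gamma\,\mathcal G(\tilde\theta)+(1+\gamma)\|e\|^2/\mu.$$

*Proof.* Let $v_t$ be the update direction. As in Johnson & Zhang (2013), (6) gives $\mathbf E\|v_t-e\|^2\le4L(\mathcal G(\theta_t)+\mathcal G(\tilde\theta))$. Strong convexity and Young's inequality give
$$-2\langle\nabla F(\theta_t)+e,\theta_t-\theta_*\rangle\le-2\mathcal G(\theta_t)+\|e\|^2/\mu.$$
Hence
$$\mathbf E\|\theta_{t+1}-\theta_*\|^2\le\|\theta_t-\theta_*\|^2-\eta(2-\gamma)\mathcal G(\theta_t)+\eta\gamma\,\mathcal G(\tilde\theta)+\eta(1/\mu+2\eta)\|e\|^2.$$
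Sum over $t$, use $\|\tilde\theta-\theta_*\|^2\le2\mathcal G(\tilde\theta)/\mu$, and apply Jensen's inequality. ∎

In stage $j$, Proposition 1 and (6) give $\mathbf E\|e\|^2\le3(2\sigma_p^2+4L\mathcal G(\tilde\theta))/(r_jn)$. Lemma 1 with $\gamma=1/16$ then yields
$$\mathbf E\,\mathcal G(\bar\theta)\le\mathcal G(\tilde\theta)/15+\mathbf E\|e\|^2/\mu\le\mathcal G(\tilde\theta)/8+\epsilon_j/8.$$

*Rounding.* Rescale so that $\mu=\epsilon=1$, and round every stored coordinate to a multiple of $\Lambda^{-C}$. A stage makes $\Lambda^{O(1)}$ vector updates, and the map $\theta\mapsto\theta-\eta\nabla f_i(\theta;\xi)$ is nonexpansive. So the output of the rounded stage is within $\Lambda^{-C+O(1)}$ of that of the exact stage with the same anchor and samples.

By smoothness, $\sqrt{\mathcal G}$ is $\sqrt{L/2}$-Lipschitz. For large $C$, the rounded stage thus has expected gap at most $\mathcal G(\tilde\theta)/4+\epsilon_j/2$. By induction, the expected gap after stage $j$ is at most $\epsilon_j$. The last one is at most $\epsilon/2$.

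*Hard limits.* Stop and output $0$ if a coordinate exceeds $\Lambda^C$ in absolute value or the sample budget runs out.

In the run without stopping, all stored vectors have second moments $\Lambda^{O(1)}$. For anchors this follows from the bound just proved, and for accumulators from (6). By nonexpansiveness, inner iterates stay within $\eta K\|\tilde g\|+1$ of the anchor. Chebyshev's inequality and a union bound make the overflow probability at most $\epsilon/(4\Delta)$.

Moreover,
$$\sum_jr_jn=O\big(\sigma_p^2/(\mu\epsilon)+(n+\kappa)\log(2\Delta/\epsilon)\big).$$
By Proposition 1, the stated budget is exceeded with probability at most $\epsilon/(4\Delta)$. Stopping therefore adds at most $\epsilon/2$ to the expected gap. The memory used is $O(m+d\log\Lambda)$. ∎

### A.4 Proof of Theorem 2

Put $k=s-\bar s$ and $B=\|k\|_\infty\le2\|s\|_\infty$. Write $x_t=(i_t,y_t)$, $k(x_t)=k_{i_t}(z_{i_t},y_t)$ and $\nu_i=\mathbf E[k_i(z_i,y)\mid z_i]$. With $Y=\sum_tk(x_t)$, let
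$$S=\mathbf E[Y\mid z,w_T]-\mathbf E[Y\mid z],\qquad S_t=\mathbf E[S\mid z,x_1,\dots,x_t],\qquad X_t=S_t-S_{t-1}.$$
Given $z$, the past affects $w_T$ only through the current state. So $S_t$ is a function of $(z,w_t)$, and $X_t$ is a function of $(z,w_{t-1},x_t)$. Since $\mathbf E[S\mid z]=0$,
$$\|S\|_2^2=\sum_t\|X_t\|_2^2=\mathbf E\langle S,Y\rangle=\sum_t\mathbf E\langle X_t,k(x_t)\rangle.\tag{7}$$

Cut time into at most $2T/n$ blocks of length at most $n$. We show that each block satisfies
$$\sum_{t\in\text{block}}\mathbf E\langle X_t,k(x_t)\rangle\le CB\sqrt M\Big(\sum_{t\in\text{block}}\|X_t\|_2^2\Big)^{1/2}.\tag{8}$$
Then (7) and Cauchy–Schwarz give $\|S\|_2^2\le CB\sqrt{TM/n}\,\|S\|_2$, which is the first claim. The triangle inequality gives (3).

Fix a block, and renumber its steps $1,\dots,b$.

**Step 1: passing to examples seen once.** Let $q=1-1/n$, so that $q^{-b}\le4$. Let $N_i(t)$ count the occurrences of $i$ in steps $1,\dots,t$. Let $k_i^{\rm first}$ be the value of $k$ at the first of them. Define
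$$p_i(t)=q^{-t}\mathbf 1\{N_i(t)=0\},\qquad m_i(t)=q^{1-t}\mathbf 1\{N_i(t)=1\}\,k_i^{\rm first}-\frac tn\,p_i(t)\nu_i.$$
Write $p_i,m_i$ for the values at time $t-1$, and $I_i=\mathbf 1\{i_t=i\}$. If $I_i=1$, then $m_i(t)=p_ik(x_t)$. Otherwise $m_i(t)=(m_i-p_i\nu_i/n)/q$. In both cases,
$$m_i(t)-m_i=p_i\Big(I_ik(x_t)-\frac{\nu_i}n\Big)-\frac{I_i-1/n}q\Big(m_i-\frac{p_i\nu_i}n\Big).$$
Thus each $m_i(t)$ is a martingale starting at zero, and so is $U_t=\sum_im_i(t)$. Summing over $i$ gives
$$U_t-U_{t-1}-k(x_t)=(p_{i_t}-1)k(x_t)-\frac{m_{i_t}}q+\frac{p_{i_t}\nu_{i_t}}{qn}+R_t.\tag{9}$$
Here $R_t$ depends only on $z$ and earlier samples, so it is orthogonal to $X_t$.

Given $z$, the vector $(p_i-1)_i$ is $C$-sub-Gaussian by (T2). The vector $(m_i)_i$ is $CB$-sub-Gaussian, because it is the sum of two such vectors:

- The first has entries $q^{2-t}\mathbf 1\{N_i(t-1)=1\}(k_i^{\rm first}-\nu_i)$. Given the indices, these are independent, centered and bounded by $8B$, so Hoeffding's lemma applies.
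- The second is centered. Its $i$-th entry is a combination of $\mathbf 1\{N_i(t-1)\le1\}$ and $\mathbf 1\{N_i(t-1)=0\}$ with coefficients of norm at most $8B$, so (T2) applies.

Let $\hat p_i=\mathbf E[p_i-1\mid z,w_{t-1}]$ and $\hat m_i=\mathbf E[m_i\mid z,w_{t-1}]$. By (T1),
$$\sum_i\mathbf E\hat p_i^2\le CM,\qquad\sum_i\mathbf E\|\hat m_i\|^2\le CB^2M.$$

Given $(z,w_{t-1})$, the pair $(x_t,X_t)$ is independent of the earlier samples. In the expected inner product of (9) with $X_t$, we may therefore replace $p_i-1$ and $m_i$ by $\hat p_i$ and $\hat m_i$. As $i_t$ is uniform, the first two terms then have $L^2$ norm at most $CB\sqrt{M/n}$. The third has norm at most $8B/n$. Hence
$$\big|\mathbf E\langle X_t,U_t-U_{t-1}-k(x_t)\rangle\big|\le CB\sqrt{M/n}\,\|X_t\|_2.$$
Since $b\le n$, these errors sum to at most the right side of (8).

Finally, $\sum_t\mathbf E\langle X_t,U_t-U_{t-1}\rangle=\mathbf E\langle S_b-S_0,U_b\rangle$, and $S_b-S_0$ is a function of $(z,w_0,w_b)$. So (8) follows once we show
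$$\big\|\mathbf E[U_b\mid z,w_0,w_b]\big\|_2\le CB\sqrt M.\tag{10}$$

**Step 2: symmetrization.** Generate the block from a pool $W=(x_t^+,x_t^-)_{t\le b}$ of $2b$ fresh samples and independent uniform signs $\varepsilon_t$, by setting $x_t=x_t^{\varepsilon_t}$. Let $\phi_t^\pm=k(x_t^\pm)$ if the index of $x_t^\pm$ occurs exactly once in the pool, and $\phi_t^\pm=0$ otherwise. Put
$$v_t=\phi_t^+-\phi_t^-,\qquad Z=\sum_t\varepsilon_tv_t.$$
Thus $Z$ is the sum of $\phi$ over the used samples minus its sum over the unused ones. Averaging over the unused samples gives
$$\mathbf E[Z\mid z,w_0,x_1,\dots,x_b]=\sum_i\Big(q^b\mathbf 1\{N_i(b)=1\}k_i^{\rm first}-\frac bnq^{b-1}\mathbf 1\{N_i(b)=0\}\nu_i\Big)=q^{2b-1}U_b.$$
By Jensen's inequality, the left side of (10) is at most $16\|\mathbf E[Z\mid z,W,w_0,w_b]\|_2$.

The signs are independent of $(z,W,w_0)$, and $w_b$ is a function of $(W,w_0,\varepsilon)$. For a fixed pool $W$ and starting state $w$, taking expectations over the signs only, let
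$$\omega=\mathbf E[\varepsilon\mid w_b],\qquad\Sigma_{W,w}=\mathbf E[\omega\omega^T].$$
Then $\Sigma_{W,w}\preceq I$, and $\operatorname{tr}\Sigma_{W,w}\le2M$ by (T1). If $V$ is the matrix with rows $v_t$, we obtain
$$\mathbf E\big\|\mathbf E[Z\mid z,W,w_0,w_b]\big\|^2=\mathbf E\|\Sigma_{W,w_0}^{1/2}V\|_F^2\le\mathbf E\max_w\|\Sigma_{W,w}^{1/2}V\|_F^2.$$

Now condition on $W$ alone. The $z_i$ remain independent. If index $i$ occurs once in the pool, the law of $z_i$ is its posterior given that one observation. Since $\mathbf E[k_i\mid y]=0$, the rows $v_t$ are independent and centered. They have norm at most $2B$.

For each fixed $w$, the function $\|\Sigma_{W,w}^{1/2}V\|_F$ is convex and 1-Lipschitz in $V$. Its mean square is at most $4B^2\operatorname{tr}\Sigma_{W,w}\le8B^2M$, so its median is at most $4B\sqrt M$. By (T3) and a union bound,
$$\Pr\Big(\max_w\|\Sigma_{W,w}^{1/2}V\|_F>4B\sqrt M+x\ \Big|\ W\Big)\le2^{M+1}e^{-x^2/(64B^2)}.$$
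Integrating this tail proves (10). ∎

### A.5 Proof of Theorem 3

For each level $\ell\ge1$ and each cluster of $\mathcal P_\ell$, draw an independent centered Laplace variable of variance $\tau_{\ell-1}/(8D^2)$. Let $a^\ell(i)$ be the variable of the cluster containing $i$, and let $a$ denote all these variables. A perturbed sample of example $i$ is
$$y=u+\sum_{\ell=1}^Da^\ell(i)+\zeta,\qquad f(\theta;y)=\frac\mu2\Big\|\theta-\frac y\mu e_1\Big\|^2.\tag{11}$$
Here $\zeta$ is fresh centered Laplace noise of variance $\tau_D/(8D^2)$, and $u$ has the cosine prior on $[-\sigma_s,\sigma_s]$. With $\psi=u+\frac1n\sum_{i,\ell}a^\ell(i)$, we have $\mathcal G(\hat\theta)\ge(\mu\hat\theta_1-\psi)^2/(2\mu)$.

For $\ell<D$, the quantity $\frac1n\sum_i(\sum_{j>\ell}a^j(i))^2$ has mean at most $\tau_\ell/(8D)$. Let $\mathcal E$ be the event that it is at most $\tau_\ell/2$ for every $\ell<D$. By Markov's inequality, $\Pr(\mathcal E)\ge3/4$. On $\mathcal E$, Assumptions 1 and 2 hold for every $u$.

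Fix $u$, and for now do not condition on $\mathcal E$. The score of one sample with respect to $u$ is $s=4D\tau_D^{-1/2}\operatorname{sign}(\zeta)$. Let
$$s^\ell=\mathbf E[s\mid i,y,a^1,\dots,a^\ell],$$
so that $s^D=s$.

The location score of a sum of independent variables is the conditional expectation of the location score of any one summand. Hence $s^\ell$ is the location score of $\sum_{j>\ell}a^j(i)+\zeta$. Applying the same fact to the first summand gives $|s^\ell|\le4D\tau_\ell^{-1/2}$.

For $\ell\ge1$, condition on $a^1,\dots,a^{\ell-1}$ and apply Theorem 2 with the clusters of $\mathcal P_\ell$ as examples. The hidden variable of a cluster consists of all its Laplace variables at levels $\ell,\dots,D$. These are independent across clusters. The observation is $(i,y)$, and the single-observation prediction of $s^\ell$ is $s^{\ell-1}$. Averaging over the conditioning, and also using the trivial bound, we get
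$$\|s^\ell-s^{\ell-1}\|_{\mathcal A}\le CD\sqrt{T\min\{1,M/n_\ell\}/\tau_\ell}\le CD\sqrt{T/\sigma^2(M)}.$$
At every level the seminorm conditions on all of $a$, so it is the same seminorm.

Also $\|s^0\|_{\mathcal A}\le4D\sqrt{T/\tau_0}$, and $\sigma^2(M)\le2\tau_0$. By the triangle inequality, the Fisher information of $w_T$ about $u$, averaged over $a$, is
$$\|s\|_{\mathcal A}^2\le CD^4T/\sigma^2(M).$$
Conditioning on $\mathcal E$ increases this average by a factor of at most $4/3$. Now (T4) gives $\mathbf E[(\mu\hat\theta_1-\psi)^2\mid\mathcal E]\ge\sigma^2(M)/(CD^4T)$. Some instance in $\mathcal E$ has at least this error. ∎

### A.6 Proof of Theorem 4

**Necessity.** Scale so that $\sigma_p=1$. Use the loss in (11) with $y=a_i+\zeta$, where $\zeta$ is standard normal and $a\in[-1,1]^n$ has the cosine prior. Both assumptions hold.

The score of the stream in the direction $\mathbf 1$ is $\sum_t\zeta_t$. Let $J$ be the Fisher information of $w_T$ in this direction, averaged over $a$. Then
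$$T-J=\mathbf E\operatorname{Var}\Big(\sum_t\zeta_t\ \Big|\ a,w_T\Big).$$
By (T4), expected error $\epsilon$ requires $N\le J+\pi^2n$. Since $J\le T$, this gives $T\ge N-\pi^2n$.

Put $\rho=M/n$ and $r=\lceil900^2\,2^{8\rho}\rceil$. Cut time into blocks of length $b=rn$. Given $a$ and the states at all block boundaries, the blocks are independent. Conditioning reduces expected variance, so $T-J$ is at least the sum over complete blocks of
$$\Gamma=\mathbf E\operatorname{Var}\Big(\sum_{t\le b}\zeta_t\ \Big|\ a,w_0,w_b\Big).$$

Generate a block as a uniformly random ordered selection of $b$ samples from a pool $W$ of $2b$ samples. Let $P_i$ and $N_i$ count index $i$ in the pool and in the block, and write $\mathbf N=(N_i)_i$. Given $(W,w_0,w_b)$, the selection is independent of $a$. Let $\Sigma_a$ and $\Sigma_N$ be the covariances of $a$ and $\mathbf N$ under this conditioning.

The block score is $\sum_ty_t-\langle a,\mathbf N\rangle$. Its variance over the selection is a nonnegative quadratic function of $a$, with quadratic part $a^T\Sigma_Na$. Therefore
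$$\Gamma\ge\mathbf E\operatorname{tr}(\Sigma_a\Sigma_N).$$

We bound this through the differential entropy $\mathsf h$ and the Shannon entropy $\mathsf H$. The prior density is at most 1, and $\operatorname{Var}a_i\le1$. The capacity bound for the Gaussian channel gives
$$\mathsf h(a\mid W,w_0,w_b)=\mathsf h(a\mid W,w_0)\ge-\tfrac12\textstyle\sum_i\mathbf E\ln(1+P_i)-M\ln2.$$
Given $(W,w_0)$, each value of $\mathbf N$ has probability
$$\prod_i\binom{P_i}{N_i}\Big/\binom{2b}b\le2\sqrt b\,\prod_i(1+P_i)^{-1/2}.$$
Hence
$$\mathsf H(\mathbf N\mid W,w_0,w_b)\ge\tfrac12\textstyle\sum_i\mathbf E\ln(1+P_i)-\ln(2\sqrt b)-M\ln2.$$

Apply the Gaussian maximum-entropy bound to $a$, and to $\mathbf N$ plus an independent uniform point of the unit cube. Combine it with $\operatorname{tr}(AB)\ge n(\det A\det B)^{1/n}$ and Jensen's inequality. The terms in $P_i$ cancel, and
$$\mathbf E\operatorname{tr}\big(\Sigma_a(\Sigma_N+I/12)\big)\ge\frac{n\,2^{-4\rho}}{(2\pi e)^2(4rn)^{1/n}}\ge\frac{n\,2^{-4\rho}}{900\sqrt r}\ge\frac nr.$$
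The best linear estimator of $a$ from $W$ shows that $\mathbf E\operatorname{tr}\Sigma_a\le\sum_i\mathbf E(1+P_i)^{-1}\le n/(2r)$. So $\Gamma\ge n/(2r)$, and
$$J\le T\big(1-1/(2r^2)\big)+n.$$
If $T\le(1+\delta)N$, then $1\le(1+\delta)(1-1/(2r^2))+11n/N$. As $11n/N\le\delta$, we obtain $r^2\ge1/(4\delta)$. This is the stated bound on $M$.

**Sufficiency.** First use Theorem 1 with $m=n$ to find an anchor of expected gap at most $\epsilon/\delta$. This takes $O(\delta N)$ samples.

Estimate the gradient at the anchor as follows. Let $r_0=\lceil1/\delta\rceil$, and divide time into periods of $\lceil(1+\delta)r_0n\rceil$ samples. At the start of each period, issue $r_0$ requests for every example. A sample serves one pending request of its example, if there is one. After at least $N$ requests have been issued, wait until all are served and average the gradients.

The estimate is unbiased, and no sample is used twice. By (6), its error satisfies
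$$\mathbf E\|e\|^2\le\frac{(1+\delta)\sigma_p^2+4L\epsilon/\delta^2}N\le(1+O(\delta))\,2\mu\epsilon.$$

The count $N_i$ in one period satisfies $\mathbf Ee^{\delta(r_0-N_i)}\le1$, because $(1+\delta)(1-e^{-\delta})\ge\delta$. The backlog $Q_i$ at the end of a period is the largest suffix sum of the increments $r_0-N_i$. The maximal inequality gives $\Pr(Q_i\ge x)\le e^{-\delta x}$, so $\mathbf Ee^{\delta Q_i/2}\le2$. By (T2),
$$\Pr\Big(\sum_iQ_i\ge x\Big)\le2^ne^{-\delta x/2}.$$

Except with probability $\Lambda^{-10}$, the total backlog is thus always $O((n+\log\Lambda)/\delta)$, and each single backlog is $O(\delta^{-1}\log\Lambda)$. The backlog vector then fits in $O(n\log(1/\delta)+\log\Lambda)$ bits. Except with a further probability $\Lambda^{-10}$, the final wait takes $O(n\delta^{-1}\log\Lambda)$ samples. On the exceptional events, output $0$.

Finish with Lemma 1 for $\gamma=\delta^2$, which takes $O(\kappa/\delta^4)$ samples. Round as in Section A.3. The expected gap is at most $(1+O(\delta))\epsilon$ after $(1+O(\delta))N$ samples. Dividing $\delta$ by a constant and $\epsilon$ by $1+O(\delta)$ completes the proof. ∎

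### A.7 Proof of Theorem 5

Write $\|v\|_H=\|H^{1/2}v\|$, and fix a small $\eta>0$. Let $\mathcal B$ be the $H$-ball of radius $\eta$ around $\theta^\circ$, and let $\Pi$ be the $H$-projection onto it. Constants in $O(\cdot)$ may depend on the fixed problem and the fixed functions $s,c$ below.

Let $\mathcal E$ be the event that the data-set averages of $\mathbf E[\nabla f(\theta^\circ;y)\mid z]$ and $\mathbf E[\nabla^2f(\theta^\circ;y)\mid z]$ are within $\eta^2$ of their means. For fixed $\eta$, Hoeffding's inequality gives $\Pr(\mathcal E)\ge1-e^{-\Omega(n)}$. On $\mathcal E$, for large $n$ and all $\|h\|_\infty\le A$, we have $\theta_*\in\mathcal B$. Also $\nabla^2F$ lies between $(1-O(\eta))H$ and $(1+O(\eta))H$ on the ball of radius $3\eta$.

**Lower bound.** Let $\gamma=1/(2C_1\sqrt\rho)$, and let $\beta$ be the right side of (4). We may assume $\beta>0$. In $L^2\times L^1$ with the maximum norm, $\beta$ is the distance from $(g,0)$ to the subspace $\{(c,\gamma\partial c)\}$. By the Hahn–Banach theorem, there are $\alpha(y)$ and $\phi(y,y')$ with
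$$\|\alpha\|_2+\|\phi\|_\infty\le1,\qquad\mathbf E\langle\alpha,g\rangle=\beta,\qquad\mathbf E\langle\alpha,c\rangle=\gamma\,\mathbf E\langle\phi,\partial c\rangle\ \text{ for all }c.$$
Define
$$s(z,y)=\gamma\,\mathbf E[\phi(y,y')-\phi(y',y)\mid z,y].$$
Exchanging $y$ and $y'$ shows that $\mathbf E[s\mid z]=0$ and $\mathbf E[s\mid y]=\alpha$. Moreover, $\|s\|_\infty\le2\gamma\|\phi\|_\infty$.

Use the laws $(1+u^Ts)P_z$, where $u$ has the cosine prior on $[-b/\sqrt T,b/\sqrt T]^d$. These are admissible for $A=b\sqrt d\,\|s\|_\infty$. The score is $s/(1+u^Ts)$, and its single-observation prediction is $\alpha/(1+u^T\alpha)$. By (3), uniformly in $u$,
$$\mathbf E\operatorname{tr}J\le(1+o(1))\,T\big(\|\alpha\|_2+C_1\sqrt\rho\,\|s\|_\infty\big)^2\le(1+o(1))\,T.$$

Add to $\mathcal E$ the requirement that the data-set average of $\mathbf E[gs^T\mid z]$ be within $\eta^2$ of its mean. Let $\psi(u)=H^{1/2}\theta_*(u)$. Differentiating the optimality condition gives
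$$\frac{\partial\psi}{\partial u}=-H^{1/2}\big(\nabla^2F(\theta_*)\big)^{-1}\frac1n\sum_i\mathbf E_{P_{z_i}}[\nabla f(\theta_*;y)s^T].$$
So $\operatorname{div}\psi=-\beta+O(\eta)$ on $\mathcal E$. By convexity along the segment from $\theta_*$ to $\hat\theta$, on $\mathcal E$ we also have
$$2\mathcal G(\hat\theta)\ge(1-O(\eta))\min\{\|\hat\theta-\theta_*\|_H,2\eta\}^2\ge(1-O(\eta))\|\Pi\hat\theta-\theta_*\|_H^2.$$
Applying (T4) conditionally on $\mathcal E$ gives
$$\liminf_n2T\,\mathbf E\,\mathcal G(\hat\theta)\ge\frac{\beta^2-O(\eta)}{1+d\pi^2/b^2}.$$
Let $\eta\to0$ and $b\to\infty$ to obtain (4).

**Upper bound.** By density we may take $c$ bounded. Spend $\eta T$ samples on Theorem 1 with a single cluster, and project the result onto $\mathcal B$. On $\mathcal E$, this gives $\tilde\theta$ with $\mathbf E\|\tilde\theta-\theta_*\|_H^2=O(1/(\eta T))$.

On the remaining samples, let $\hat G$ be the sum of two terms:

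- the plain average of $H^{-1/2}\nabla f(\tilde\theta;y)-c(y)$;
- the balanced average of $c(y)$, with $m=\Theta(\rho n)$ and $rn=\Theta(\rho T)$.

Since $n\log n=o(T)$, Proposition 1 shows that the second finishes in time, except with probability $T^{-2}$. The error $e=\hat G-H^{-1/2}\nabla F(\tilde\theta)$ satisfies
$$\sqrt T\,\|e\|_2\le\|g-c\|_2+C\|\partial c\|_2/\sqrt\rho+O(\eta)+o(1).$$

Output $\hat\theta=\Pi(\tilde\theta-H^{-1/2}\hat G)$, or $\theta^\circ$ if time runs out. On $\mathcal E$, when the average finishes,
$$\|\hat\theta-\theta_*\|_H\le O(\eta)\|\tilde\theta-\theta_*\|_H+\|e\|,\qquad2\mathcal G(\hat\theta)\le(1+O(\eta))\|\hat\theta-\theta_*\|_H^2.$$
The term involving $\tilde\theta$ has $L^2$ norm $O(\sqrt{\eta/T})$.

The gap is bounded on $\mathcal B$, and $\log T=o(n)$, so the exceptional events contribute $o(1/T)$. Registers of $O(\log T)=o(n)$ bits make rounding negligible. Letting $\eta\to0$ proves (5). ∎

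### A.8 Proof of Corollary 2

Taking $\partial c=0$ in (5) gives the upper bound.

For the lower bound, choose $c_\rho$ within $\rho$ of the infimum in (4). That infimum is at most $\|g\|_2$. So the $c_\rho$ are bounded in $L^2$, and $\|\partial c_\rho\|_1\to0$ as $\rho\to0$. Along any sequence $\rho\to0$, a subsequence converges weakly to some $c$. Continuous seminorms are weakly lower semicontinuous. Hence $\partial c=0$, and $\|g-c\|_2\le\liminf\sqrt{\mathcal V(\rho)}$ along this subsequence.

Finally, a sequence of $o(n)$-bit algorithms eventually uses at most $\rho n$ bits for each fixed $\rho$, and (4) needs only $T_n\ge n$. ∎
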